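# Spurious Selections of Zeroth-Order Online ADMM: Sharp Exponents from the Arithmetic of Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order online ADMM (ZOO-ADMM) is designed for structured penalties such as $\|Ax\|_1$, and its thresholded iterate indicates which entries of $Ax$ are nonzero. We ask how large the wrongly selected entries are. With a fixed penalty and step sizes $\eta_t$, we prove that they recur forever, and that their largest size in rounds $T$ to $2T$ is almost surely $\eta_T^{1/2+1/(2k+6)+o(1)}$. The integer $k$ counts rationally independent singular values of a submatrix of $A$. The result covers nondegenerate strongly convex problems, for every matrix with algebraic entries and for almost every real matrix. For total variation, $k$ is expressed through Euler's totient function. For some transcendental matrices no exponent exists. We also show that the average regret at the feasible iterates has exact order $\sqrt{\eta_T}$, which contradicts the published bound.

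## 1 Introduction

Online ADMM splits a regularized learning problem into a gradient step and a simple proximal step (Wang and Banerjee, 2012; Suzuki, 2013; Ouyang et al., 2013). Liu, Chen, Chen and Hero (2018) replaced the gradient by a two-point random estimate and used the resulting method, ZOO-ADMM, to select genes. Their analysis concerns objective values, which do not show whether the selected pattern is right.

Pattern identification is well understood for several other methods. Deterministic ADMM finds the optimal pattern in finite time under nondegeneracy (Liang et al., 2017; see Díaz et al., 2026, for degenerate problems). Proximal stochastic gradient descent can fail to do so (Poon et al., 2018; Duchi and Ruan, 2021), while dual averaging and normal-map methods succeed (Lee and Wright, 2012; Qiu et al., 2023). The closest fluctuation analyses of stochastic ADMM let the penalty tend to infinity and assume a smooth regularizer (Zhou et al., 2020; Li, 2024). We know of no earlier result on the size of spurious entries when $A$ couples the variables. Bounding them by the error in $x_t$ gives only the exponent $1/2$.

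Our contributions are the following.

- We find the exact exponent of the spurious entries for a general matrix $A$, and of the frequency of those of nearly maximal order.
- We show that the exponent is arithmetic. In a two-dimensional example it is $5/8$ when a parameter is rational and $3/5$ when it is an algebraic irrational. For a residual set of parameters it does not exist.
- We compute the exponent for total variation.
- We determine the regret at the feasible iterates, and give a modified output that recovers the pattern.

## 2 ZOO-ADMM: from Convergence to Selection

We consider the problem

$$\min_{x\in\mathcal X,\;y}\ F(x)+\gamma\|y\|_1\quad\text{subject to}\quad Ax-y=0,\tag{1}$$

where $F(x)=\mathbb E f(x;w)$, $\mathcal X\subset\mathbb R^m$ and $m\ge2$. Its solution is $(x^*,y^*)$, and $J=\{j:y_j^*=0\}$.

### 2.1 Background on ZOO-ADMM

Round $t$ draws an independent sample $w_t$ and an independent direction $z_t$, uniform on the sphere of radius $\sqrt m$. It forms

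$$\hat g_t=\beta_t^{-1}\big(f(x_t+\beta_tz_t;w_t)-f(x_t;w_t)\big)z_t.\tag{2}$$

Starting from $x_1\in\mathcal X$ and $y_1=u_1=0$, the updates are

$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\big[x_t-\eta_t\big(\hat g_t+A^T(u_t+\rho(Ax_t-y_t))\big)\big],\\
y_{t+1}&=\operatorname{soft}_{\gamma/\rho}(Ax_{t+1}+u_t/\rho),\\
u_{t+1}&=u_t+\rho(Ax_{t+1}-y_{t+1}).
\end{aligned}\tag{3}$$

Here $\Pi$ is Euclidean projection and $\operatorname{soft}$ is soft thresholding. In the notation of Liu et al., our $u_t$ is $-\lambda_t$ and our $\eta_t$ is $\eta_t/\alpha$. An entry $y_{t,j}\ne0$ with $j\in J$ is *spurious*.

### 2.2 Motivation of the Oscillation Rank

Suppose that $A_J$ has full row rank, and let $u^*$ be the optimal multiplier. Join two indices of $J$ when their rows of $A$ are not orthogonal, and call the connected components *blocks*. For a block $I$, write the spectral decomposition

$$S=(A_IA_I^T)^{1/2}=\sum_\sigma\sigma P_\sigma .$$

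An index $j\in I$ *sees* the singular value $\sigma$ if $P_\sigma\mathbf 1_j\ne0$, where $\mathbf 1_j$ is the $j$th coordinate vector. Let $k_j$ be the dimension over $\mathbb Q$ of the span of the singular values that $j$ sees.

We will find that the multiplier error and the rescaled primal error form the real and imaginary parts of a vector rotating by $e^{-isS}$. The rotations along which multiplier $j$ stays in $[-\gamma,\gamma]$ start in the set

$$\mathcal C_j=\big\{\zeta\in\mathbb C^I:\ |u_j^*+\operatorname{Re}(e^{-isS}\zeta)_j|\le\gamma\ \text{ for all }s\in\mathbb R\big\}.\tag{4}$$

Put $\mathcal C=\bigcap_{j\in I}\mathcal C_j$. The **oscillation rank** of the block is the least $k\ge1$ such that $\mathcal C=\bigcap_{j:k_j\le k}\mathcal C_j$. If all the $k_j$ agree, it is their common value.

The following heuristic explains its role. One round advances $s$ by $\omega=\sqrt{\rho\eta_t}$. An orbit lying $\delta$ outside $\mathcal C$ triggers a selection only when $k$ phases align to within $\sqrt\delta$. This takes about $\delta^{-(k-1)/2}/\omega$ rounds, while noise needs $\delta^2/\omega^2$ rounds to move the orbit by $\delta$. The two times agree at $\delta=\omega^{2/(k+3)}$. The multiplier then meets its bound at speed $\sqrt\delta$, which produces an entry of size $\omega\sqrt\delta$.

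## 3 Selection and Regret Analysis of ZOO-ADMM

We use the following conditions.

- *Assumption A:* $\mathcal X$ is compact and convex. On a convex neighborhood of $\mathcal X$ containing the query points, $\nabla f(\cdot;w)$ is bounded and Lipschitz, uniformly in $w$.
- *Assumption B:* $F$ is $\mu$-strongly convex, $x^*$ is interior to $\mathcal X$, and $\nabla f(x^*;w)$ is not almost surely zero.
- *Assumption C:* $J\neq\emptyset$ and $A_J$ has full row rank. The unique $u^*\in\gamma\partial\|y^*\|_1$ with $\nabla F(x^*)+A^Tu^*=0$ satisfies $|u_j^*|<\gamma$ on $J$.
- *Assumption D:* $\rho>0$ is fixed and $\beta_t=O(\eta_t)$. The steps are non-increasing, $\eta_t\asymp t^{-\kappa}$ for some $\kappa\in(0,1)$, and $\eta_{t+1}^{-1}-\eta_t^{-1}\to0$.
- *Assumption E:* For each $j\in J$, let $\nu\in\mathbb R^{k_j}$ be a basis of the additive group generated by the singular values that $j$ sees. For every $\varepsilon>0$ there is $c>0$ with

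$$|\mathbf n^T\nu|\ge c\|\mathbf n\|^{-(k_j-1)-\varepsilon}\qquad\text{for all }\mathbf n\in\mathbb Z^{k_j}\setminus\{0\}.\tag{5}$$

Assumption C is the usual nondegeneracy condition for identification. A theorem of Schmidt (1970) states that (5) holds for every vector of real algebraic numbers that are linearly independent over $\mathbb Q$. Hence **Assumption E is automatic when $A$ has rational or algebraic entries.**

**Theorem 1.** *Suppose that Assumptions A–E hold. Let $I$ be a block of oscillation rank $k$, and set*

$$a=\frac12+\frac1{2(k+3)}.$$

*Almost surely, as $T\to\infty$ and with $t$ ranging over $[T,2T]$:*

*(a) $\max_t\|y_{t,I}\|=\eta_T^{\,a+o(1)}$.*

*(b) $T^{-1}\sum_t\|y_{t,I}\|=\eta_T^{\,1+o(1)}$.*

*(c) For each $\varepsilon>0$, the fraction of rounds with $\|y_{t,I}\|\ge\eta_T^{a+\varepsilon}$ lies between $\eta_T^{1-a+o(1)}$ and $\eta_T^{1-a-\varepsilon+o(1)}$.*

*(d) The fraction of rounds with $y_{t,I}\neq0$ is at most $\eta_T^{1/(k+3)+o(1)}$.*

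**Proof:** See Sec. 7.2. ∎

Every block is therefore correct in most rounds and wrong infinitely often. The exponent of the total spurious mass does not depend on $A$. A larger rank gathers this mass into larger errors.

The proof uses only the properties of $\hat g_t$ listed at the start of Sec. 7.1. It thus covers minibatches of fresh samples of any fixed size. It also covers first-order online ADMM when the gradient noise at $x^*$ has positive definite covariance.

Next we consider the feasible pairs $(x_t,Ax_t)$, which are the output analyzed by Liu et al. Let $\Psi(x)=F(x)+\gamma\|Ax\|_1$.

**Theorem 2.** *Under Assumptions A–D,*

$$\frac1T\sum_{t=1}^T\mathbb E[\Psi(x_t)-\Psi(x^*)]\asymp\sqrt{\eta_T}.$$

**Proof:** See Sec. 7.3. ∎

For $\eta_t\asymp t^{-1/2}$ this is $T^{-1/4}$, and the regret against the best point in hindsight is no smaller. Theorem 1 of Liu et al. (2018) gives $O(T^{-1/2})$, so it fails, for instance on the example of Corollary 2 below. Its proof inserts a multiplier that depends on $t$ into an inequality that was summed for a fixed multiplier. Our theorem does not contradict bounds for averaged iterates or for a growing penalty.

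## 4 Exponents for Special Cases

The oscillation rank can often be found without constructing $\mathcal C$.

**Corollary 1.** *If $j_0$ maximizes $|u_j^*|$ over a block $I$, then $k_{j_0}\le k\le\max_{j\in I}k_j$. For Lebesgue-almost every $A$, whenever Assumptions A–D hold, Theorem 1 applies with the single block $J$ and $k=|J|$.*

**Proof:** See Sec. 7.4. ∎

The next example shows that an arithmetic hypothesis is necessary.

**Corollary 2.** *Let $\mathcal X$ be the unit disc, let $f(x)=\frac12\|x-q\|^2$ with $0<\|q\|<\gamma$, and let*

$$A=\frac12\begin{pmatrix}\vartheta+1&\vartheta-1\\ \vartheta-1&\vartheta+1\end{pmatrix},\qquad\vartheta>1.$$

*Fix parameters satisfying Assumption D, and put $Y_T=\max_{T\le t\le2T}\|y_t\|$. Almost surely, $\log Y_T/\log\eta_T$ tends to $5/8$ if $\vartheta$ is rational, and to $3/5$ if $\vartheta$ is an algebraic irrational. For a residual set of $\vartheta$, it almost surely has both numbers as limit points.*

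**Proof:** See Sec. 7.5. ∎

## 5 Applications

### 5.1 Total variation

Let $(Ax)_j=x_{j+1}-x_j$. A spurious entry is then a false change point. Each maximal run of $n\ge2$ equal coordinates of $x^*$ gives one block, whose indices we number $1,\dots,n-1$. Let $\varphi$ be Euler's totient function.

**Corollary 3.** *The block has $k\le\min\{n-1,\varphi(2n)\}$. Equality holds if $|u_j^*|$ attains its maximum over the block at a position coprime to $n$. This is always so when $n$ is prime.*

**Proof:** See Sec. 7.6. ∎

For example, take $f(x)=\frac12\|x-q\|^2$, where $q$ is a nonconstant step signal whose jumps alternate in sign. For small $\gamma$, the multiplier $u^*$ is affine along each run, so its modulus is largest at an end. The exponents are then as follows.

| run length $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| rank $k$ | 1 | 2 | 3 | 4 | 4 | 6 | 7 | 6 | 8 |
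| exponent $a$ | 5/8 | 3/5 | 7/12 | 4/7 | 4/7 | 5/9 | 11/20 | 5/9 | 6/11 |

In particular, the largest false jumps in a run of length 9 are polynomially smaller than those in a run of length 8.

### 5.2 Exact recovery of the pattern

The dual averaging idea of Lee and Wright (2012) repairs the output without changing the iteration.

**Proposition 1.** *Suppose that Assumptions A–D hold, and let $\bar u_T=T^{-1}\sum_{t\le T}u_t$. Almost surely, $\operatorname{soft}_{\gamma/\rho}(Ax_T+\bar u_T/\rho)$ has the same sign pattern as $y^*$ for all large $T$.*

**Proof:** See Sec. 7.7. ∎

## 6 Conclusion

With a fixed penalty, the multipliers of ZOO-ADMM keep oscillating. Rational relations among their frequencies decide how large the selection errors are. The results are asymptotic, and the constants supplied by Schmidt's theorem are ineffective. We have not determined the exact frequency of all spurious entries, including arbitrarily small ones. Theorem 1(c) and (d) only bound it.

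## 7 Supplementary Material

### 7.1 Key Notations and Lemmas

Constants $c,C>0$ may change between lines and never depend on $t$ or $T$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the rounds before $t$. Put $e_t=x_t-x^*$, $v_t=u_t-u^*$, and

$$\xi_t=z_tz_t^T\nabla f(x^*;w_t)-\nabla F(x^*).$$

The $\xi_t$ are i.i.d., bounded and centered. Their covariance is positive definite by Assumption B, because for fixed $g$,

$$\operatorname{Cov}(zz^Tg)=\tfrac{m}{m+2}\|g\|^2\,\mathrm{Id}+\tfrac{m-2}{m+2}gg^T .$$

Assumptions A and D give

$$\hat g_t=\nabla F(x^*)+\xi_t+O(\|e_t\|+\eta_t),\qquad \mathbb E_t\hat g_t=\nabla F(x_t)+O(\eta_t).\tag{6}$$

For $t\ge2$, the vector $u_t$ is obtained by clipping the entries of $u_{t-1}+\rho Ax_t$ to $[-\gamma,\gamma]$, and $\rho y_t$ is the part clipped off. Hence $u_t\in\gamma\partial\|y_t\|_1$ and $|y_{t,j}|\le|(Ax_t)_j|$. Moreover,

$$x_{t+1}=\Pi_{\mathcal X}\big[x_t-\eta_t\big(\hat g_t-\nabla F(x^*)+A^T(2v_t-v_{t-1})\big)\big].\tag{7}$$

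**Lemma 1.** *For some $c>0$, $\sup_t\mathbb E\exp(c\|e_t\|^2/\eta_t)<\infty$.*

**Proof:** Monotonicity of the subdifferential gives $\langle v_t,y_t-y^*\rangle\ge0$. Therefore

$$2\rho\langle v_t,Ae_t\rangle\ge2\langle v_t,v_t-v_{t-1}\rangle\ge\|v_t\|^2-\|v_{t-1}\|^2.$$

The quantity $B_t=\|v_{t-1}\|^2/\rho+2\langle v_{t-1},Ae_t\rangle$ is bounded. Since $\|e_{t+1}-e_t\|\le C\eta_t$,

$$2\langle2v_t-v_{t-1},Ae_t\rangle\ge B_{t+1}-B_t-C\eta_t.$$

Let $V_t=\|e_t\|^2/\eta_t+B_t+C_0$, where $C_0\ge\sup|B_t|$. Expand the square in (7), and use (6), strong convexity and $\eta_{t+1}^{-1}-\eta_t^{-1}\to0$. For large $t$ this gives

$$V_{t+1}\le(1-\mu\eta_t)V_t-2\langle\hat g_t-\mathbb E_t\hat g_t,e_t\rangle+C\eta_t.$$

The centered term is at most $C\sqrt{\eta_tV_t}$ in modulus. For small $c$, Hoeffding's lemma and Jensen's inequality yield

$$\log\mathbb Ee^{cV_{t+1}}\le(1-\mu\eta_t/2)\log\mathbb Ee^{cV_t}+C\eta_t,$$

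so these logarithms are bounded. ∎

**The rotating frame.** Fix a block $I$ and a large $T$, and consider rounds in $[T/2,3T]$. Put $L=\log T$, $\omega_t=\sqrt{\rho\eta_t}$ and $\omega=\omega_T$. "With high probability" (w.h.p.) means with probability $1-O(T^{-2})$.

By Lemma 1, w.h.p. $\|e_t\|\le C\omega\sqrt L$ throughout $[T/4,4T]$. On this event the projection in (7) is inactive. For $j\notin J$, the entry $(Ax_t)_j$ stays close to $y_j^*\ne0$, so $u_{t,j}$ reaches $u_j^*$ in $O(1)$ rounds and stays there. Thus $A_IA^Tv_t=S^2v_{t,I}$.

Set $p_t=\rho S^{-1}A_Ix_t/\omega_t$. We have $\|v_{t,I}-v_{t-1,I}\|\le C\|e_t\|$ and $\omega_t/\omega_{t+1}=1+O(\omega^2)$. So (6) and (7) give

$$\begin{aligned}
p_{t+1}&=p_t-\omega_tSv_{t,I}-\omega_tS^{-1}A_I\xi_t+O(\omega^2+\omega\|e_t\|),\\
v_{t+1,I}&=\Pi_K\big(v_{t,I}+\omega_tSp_t+O(\omega^2)\big),
\end{aligned}$$

where $K=[-\gamma,\gamma]^I-u_I^*$. Give $\mathbb C^I$ its real Euclidean inner product, and define

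$$s_t=\sum_{\tau<t}\omega_\tau,\qquad W_t=e^{is_tS}(v_{t,I}+ip_t),\qquad \chi_t=-i\omega_te^{is_{t+1}S}S^{-1}A_I\xi_t.$$

With $\mathcal K_t=\{\zeta:\operatorname{Re}(e^{-is_tS}\zeta)\in K\}$, the recursion becomes

$$W_{t+1}=\Pi_{\mathcal K_{t+1}}(W_t+\chi_t+\psi_t),\qquad\|\psi_t\|\le C\min\{\omega^2+\omega\|e_t\|,\ \omega^2\sqrt L\}.\tag{8}$$

Replace the remainder $\psi_t$ by zero whenever it violates this bound, and let $W_t$ denote the resulting solution of (8) from round $\lceil T/2\rceil$. W.h.p. this changes nothing, and $\|W_t\|\le C\sqrt L$ throughout.

Recursion (8) is a perturbed sweeping process in the sense of Moreau (1977). Every $\mathcal K_t$ contains $\mathcal C$. The convex set $\mathcal C$ contains the ball about $0$ of radius $\Delta=\min_{j\in I}(\gamma-|u_j^*|)$. It is compact, since the long-run average of $\|\operatorname{Re}(e^{-isS}\zeta)\|^2$ is $\|\zeta\|^2/2$. Write $d(\zeta)=\operatorname{dist}(\zeta,\mathcal C)$.

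**Windows.** Let $\pi_t$ be the length of the projection step that produces $W_t$. W.h.p. $\pi_t=\rho\|y_{t,I}\|$ for all $t$ considered. A round with $\pi_t>0$ is a *contact*.

A *window of scale* $\ell\in[\omega,1]$ runs from $t$ to $t+N$, where $N=\lceil\ell^2/\omega^2\rceil$. Its *flux* is $\Phi=\sum_{t<\tau\le t+N}\pi_\tau$. Its noise sums are $X_\tau=\chi_t+\dots+\chi_{\tau-1}$ and $X=X_{t+N}$. Throughout the window,

$$\|W_\tau-W_t-X_\tau\|\le\Phi+C\ell^2\sqrt L.\tag{9}$$

For a unit vector $h$, the integral of $\|\operatorname{Im}(e^{-isS}h)\|^2$ over an interval of length $\Lambda$ is $\Lambda/2+O(1)$. Comparison with a Riemann sum gives a constant $\Lambda_0$ such that

$$\frac1N\sum_{t<\tau\le t+N}\|\operatorname{Im}(e^{-is_\tau S}h)\|^2\ge c\qquad\text{if }N\omega\ge\Lambda_0.\tag{10}$$

In that case $\langle h,X\rangle$ has variance at least $c\ell^2$, and its independent summands are $O(\omega)=o(\ell)$. By the Berry–Esseen theorem there is $c_0>0$ such that, for large $T$ and every unit $h$ known at time $t$,

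$$\mathbb P_t(\langle h,X\rangle\ge c_0\ell)\ge1/4.\tag{11}$$

The next lemma adapts the interior-ball estimate for reflected processes (Tanaka, 1979).

**Lemma 2.** *For a window of scale $\ell$, put $D=d(W_t)+\ell L^{3/5}$. With conditional probability $1-O(T^{-10})$,*

$$\max_\tau\|X_\tau\|\le\ell L^{3/5},\qquad\max_\tau\|W_\tau-W_t\|\le CD,\qquad\Phi\le CD(1+D).$$

**Proof:** The first bound is Azuma's inequality. Suppose that the ball $B(\zeta,r)$ lies in $\mathcal C$, with $r\ge0$, and let $R_\tau=\|W_\tau-\zeta\|$. Testing the projection inequality against the points of this ball gives

$$R_{\tau+1}^2+2r\pi_{\tau+1}\le R_\tau^2+2\langle W_\tau-\zeta,\chi_\tau\rangle+C\omega^2(1+R_\tau\sqrt L).\tag{12}$$

By convexity we may take $\zeta=\Pi_{\mathcal C}(W_t)/(1+D)$ and $r=\Delta D/(1+D)$. Then $R_t\le C_1D$ for a constant $C_1$. Stop when $R_\tau$ first exceeds $2C_1D$.

By Azuma's inequality, the stopped martingale in (12) stays below $D\ell L^{0.55}=o(D^2)$, except with probability $e^{-cL^{1.1}}$. The last terms of (12) sum to at most $C\ell^2(1+D\sqrt L)=o(D^2)$. Hence $R_\tau^2$ plus $2r$ times the flux so far is at most $2C_1^2D^2$, up to and including the stopping time. Stopping therefore never occurs, and both bounds follow. ∎

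By a union bound, w.h.p. Lemma 2 holds for all the windows used below.

**Walls.** Fix $j\in I$ and a basis $\nu$ as in Assumption E. Write each singular value seen by $j$ as $\sigma=\mathbf n_\sigma^T\nu$. The two *walls* of $j$ are given by

$$h(\theta)=\pm\sum_\sigma e^{i\mathbf n_\sigma^T\theta}P_\sigma\mathbf 1_j,\qquad b=\gamma\mp u_j^*,\qquad\theta\in\mathbb T^{k_j}=(\mathbb R/2\pi\mathbb Z)^{k_j}.$$

The vectors $\mathbf n_\sigma$ generate $\mathbb Z^{k_j}$, so $h$ is a smooth embedding of the torus in the unit sphere. The set $\mathcal K_t$ is defined by $\langle h(s_t\nu),\zeta\rangle\le b$ for all walls. Since the line $s\nu$ is dense in the torus, $\mathcal C_j$ is defined by $\max_\theta\langle h(\theta),\zeta\rangle\le b$ for the two walls of $j$.

The following is a standard kind of ergodization estimate (compare Bourgain et al., 1998).

**Lemma 3.** *Suppose that Assumption E holds, and fix $\varepsilon>0$. Let $r\to0$ with $\omega=o(r)$, and consider a window with $N\omega\ge r^{-(k-1)-\varepsilon}$. Let $B\subset\mathbb T^{k_j}$ be any ball of radius $r$. If $k_j\le k$, some round of the window has $s_\tau\nu\in B$. If $k_j\ge k$, at most $CNr^k$ rounds do.*

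**Proof:** We first show that, in any interval of length $\Lambda\ge r^{-(k_j-1)-\varepsilon/2}$, the line $s\nu$ spends time $\asymp\Lambda r^{k_j}$ in $B$. Bound the indicators of the ball and of the interval, from above or below, by rescaled smooth bumps $\phi_1$ and $\phi_2$. Fourier expansion evaluates the smoothed integral as

$$\Lambda(r/2\pi)^{k_j}\Big[\hat\phi_1(0)\hat\phi_2(0)+O\Big(\sum_{\mathbf n\ne0}|\hat\phi_1(r\mathbf n)|\,|\hat\phi_2(\Lambda\mathbf n^T\nu)|\Big)\Big].$$

Take $\varepsilon'>0$ small. For $\|\mathbf n\|\le r^{-1-\varepsilon'}$, condition (5) gives $\Lambda|\mathbf n^T\nu|\ge r^{-\varepsilon/4}$. These terms sum to $o(1)$ by the rapid decay of $\hat\phi_2$. The others sum to $o(1)$ by that of $\hat\phi_1$. This proves the estimate.

The window spans an interval of length $\Lambda\asymp N\omega$. If $k_j\le k$, the estimate applies directly. If $k_j\ge k$, lengthen the interval as needed. The time spent in $B$ is then at most $C(\Lambda r^{k_j}+r^{1-\varepsilon/2})\le C\Lambda r^k$. The points $s_\tau$ have spacing $\asymp\omega=o(r)$, so using radii $r/2$ and $2r$ transfers both claims to rounds. ∎

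**Lemma 4.** *There are $\zeta^\circ\in\partial\mathcal C$ and $r_0>0$ with the following property. For all $\zeta\in\mathcal C\cap B(\zeta^\circ,5r_0)$, all small $\lambda>0$ and every wall, the set $\{\theta:\langle h(\theta),\zeta\rangle\ge b-\lambda\}$ is empty if $k_j<k$, and has diameter at most $C\sqrt\lambda$ otherwise.*

**Proof:** By the minimality of $k$, the set $\mathcal C'=\bigcap_{k_j<k}\mathcal C_j$ strictly contains $\mathcal C$. (An empty intersection is the whole space.) A segment from $0$ to a point of $\mathcal C'\setminus\mathcal C$ crosses $\partial\mathcal C$ in the interior of $\mathcal C'$. Take an interior point $\zeta'$ of $\mathcal C$ close to this crossing, and let $\zeta^\circ=\zeta'+rh_0$ be a nearest point of $\partial\mathcal C$, with $\|h_0\|=1$. Then $\zeta^\circ$ is interior to $\mathcal C'$, and $B(\zeta',r)\subset\mathcal C$. For every wall it follows that

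$$\langle h(\theta),\zeta^\circ\rangle\le b-r+r\langle h(\theta),h_0\rangle=b-\tfrac r2\|h(\theta)-h_0\|^2.$$

If the left side has maximum below $b$, the set in the lemma is empty for small $r_0$ and $\lambda$. This covers every wall with $k_j<k$.

Otherwise, since $h$ is an embedding, the maximum is attained at a single point and the Hessian there is negative definite. For $\zeta$ near $\zeta^\circ$, the function $\langle h(\cdot),\zeta\rangle$ is then uniformly strongly concave on a fixed ball about that point, and below $b-c$ elsewhere. It is at most $b$ because $\zeta\in\mathcal C$. Strong concavity at the midpoint of two points of the set gives the diameter bound. ∎

### 7.2 Proof of Theorem 1

Fix a small $\varepsilon>0$, and put $M=\lceil T^\varepsilon\rceil$ and $\delta=\omega^{2/(k+3)}$. Then

$$\delta^2/\omega=\delta^{-(k-1)/2},\qquad\omega\sqrt\delta\asymp\eta_T^a,\qquad\delta^{1+k/2}\asymp\eta_T^{1-a}.$$

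The symbol $\lesssim$ hides constants and powers of $L$. The conclusions of the four steps hold w.h.p. Let $U=B(\zeta^\circ,4r_0)$.

**Step 1: confinement.** We show that

$$d(W_t)\le M^2\delta\qquad\text{for all }t\in[T,3T].\tag{13}$$

Take a window of scale $\ell=M\delta$ and a wall with $k_j\le k$. By Lemma 3, some phase $s_\tau\nu$ in the window is within $\sqrt\delta$ of a maximizer of $\langle h(\cdot),W_t\rangle$. The gradient vanishes at that maximizer, and $W_\tau\in\mathcal K_\tau$. With (9) and Lemma 2, this gives

$$\max_\theta\langle h(\theta),W_t\rangle-b\le\|W_\tau-W_t\|+C\delta\|W_t\|\lesssim\Phi+\ell.$$

Let $H\ge0$ bound the left side for all these walls. They define $\mathcal C$, and $b\ge\Delta$, so $W_t/(1+H/\Delta)\in\mathcal C$. Hence $d(W_t)\lesssim\Phi+\ell$.

Now take $M$ consecutive such windows. By Lemma 2, their total flux is $\lesssim d(W_t)+\sqrt M\ell$. The one with least flux therefore starts at a round $t'$ with

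$$d(W_{t'})\lesssim d(W_t)/M+\ell.$$

Since $d(W_t)\lesssim1$ initially, $O(1/\varepsilon)$ repetitions reach a round with $d\lesssim\ell$. Such a round thus occurs within $O(MN)=o(T)$ rounds before any given $t\in[T,3T]$. Applying Lemma 2 from that round gives $d(W_t)\lesssim\sqrt M\ell$, which proves (13).

**Step 2: upper bounds on size and mass.** Suppose that $y_{t,j}\neq0$, so that $u_{t,j}=\pm\gamma$. For the corresponding wall, put $g(s)=\langle h((s_t+s)\nu),W_t\rangle$. Then $g(0)=b$, while (13) gives $g\le b+M^2\delta$ and $|g''|\le C$ on $\mathbb R$. Taylor's formula yields $|(Sp_t)_j|=|g'(0)|\le CM\sqrt\delta$.

Recall that $\rho|y_{t,j}|\le\rho|(Ax_t)_j|=\omega_t|(Sp_t)_j|$. Also, $[T,3T]$ is covered by $O(T\omega^2)$ windows of scale $1$, each with flux $\lesssim1$. Over $[T,3T]$ we therefore have

$$\max_t\pi_t\le CM\omega\sqrt\delta,\qquad\sum_t\pi_t\lesssim T\omega^2.\tag{14}$$

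**Step 3: counting contacts.** Use scale $\ell=M^3\delta$. Start a window at the first contact in $[T,2T]$, start another at the first contact after it ends, and continue until all contacts in $[T,2T]$ are covered.

At each start, $\langle h,W_t\rangle=b$ for some wall normal $h=h(s_t\nu)$. Call the window *successful* if $\langle h,X\rangle\ge c_0\ell$. By (11), this has conditional probability at least $1/4$. By (9) and (13), a successful window has

$$\Phi\ge c_0\ell-M^2\delta-C\ell^2\sqrt L\ge c_0\ell/2.$$

So (14) allows $\lesssim T\omega^2/\ell$ successes. By Azuma's inequality, the number of windows is at most $L^2$ plus eight times the number of successes. The windows thus contain $\lesssim T\ell$ rounds in total.

By Lemma 2 and (13), each window stays within $\ell L$ of $\zeta=\Pi_{\mathcal C}(W_t)$. At any contact $\tau$ in it, some wall therefore has $\langle h(s_\tau\nu),\zeta\rangle\ge b-\ell L$. If the window meets $U$, Lemma 4 shows that this wall has $k_j\ge k$. It also confines $s_\tau\nu$ to a ball of radius $C\sqrt{\ell L}$ that depends only on $\zeta$ and the wall. By Lemma 3, such a window has $\lesssim N\ell^{k/2}$ contacts. Over $[T,2T]$ we obtain

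$$\#\{t:\pi_t>0\}\lesssim TM^3\delta,\qquad\#\{t:\pi_t>0,\ W_t\in U\}\lesssim T(M^3\delta)^{1+k/2}.\tag{15}$$

**Step 4: a lower bound on the flux in $U$.** Use scale $\ell=L^{-2/3}$. Choose $\zeta^+$ along an outer normal at $\zeta^\circ$, so that $\|\zeta^+-\zeta^\circ\|=d(\zeta^+)=r_0$.

Consider a window with $d(W_t)\le\ell^2$ and a target $\zeta\in\{\zeta^\circ,\zeta^+\}$. Put $R_\tau=\|W_\tau-\zeta\|$, and suppose that $R_t\ge r_0/2$. We claim that, with conditional probability at least $1/5$,

$$\max_\tau\|W_\tau-W_t\|\le r_0,\qquad R_{t+N}\le R_t-c_0\ell/2+\Phi\,\mathbb 1\{\zeta=\zeta^+\}.\tag{16}$$

Lemma 2 bounds the maximum by $CL^{-1/15}$. Let $h$ be the unit vector from $W_t$ toward $\zeta$. For $\zeta=\zeta^+$, inequality (9) gives

$$R_{t+N}\le R_t-\langle h,X\rangle+\Phi+C\|X\|^2+C\ell^2\sqrt L.$$

For $\zeta=\zeta^\circ$, summing (12) with $r=0$ gives

$$R_{t+N}\le R_t-\langle h,X\rangle+R_t^{-1}\sum_\tau\langle W_\tau-W_t,\chi_\tau\rangle+C\ell^2\sqrt L.$$

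Here $\ell^2\sqrt L=o(\ell)$ and $\mathbb E_t\|X\|^2=O(\ell^2)$. The last martingale, stopped when $\|W_\tau-W_t\|$ exceeds $CL^{-1/15}$, has variance $o(\ell^2)$. All error terms are thus $o(\ell)$ in probability, uniformly in the starting point, and (11) proves the claim.

A *trial* consists of $n_0=\lceil C/\ell\rceil$ consecutive windows, with $C$ large. Its target is $\zeta^\circ$ until a window starts within $r_0$ of that point, and $\zeta^+$ from then on. Call a window *good* if (16) holds or $d(W_t)>\ell^2$. All windows of a trial are good with conditional probability at least $5^{-n_0}=T^{-o(1)}$.

Suppose that this happens and that (13) holds. The target then switches within $O(1/\ell)$ windows, at distance at most $2r_0$ from $\zeta^+$. Each later window with $\Phi<c_0\ell/4$ reduces this distance by at least $c_0\ell/4$. By (13), the distance cannot fall below $r_0/2$. Hence some later window has $\Phi\ge c_0\ell/4$. The first such window starts within $3r_0$ of $\zeta^\circ$, so it stays in $U$.

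The interval $[T,2T]$ contains at least $cT\omega^2\asymp T^{1-\kappa}$ disjoint trials. Azuma's inequality gives

$$\sum_{T\le t\le2T}\pi_t\,\mathbb 1\{W_t\in U\}\ge T^{1-o(1)}\omega^2.\tag{17}$$

**Conclusion.** The failure probabilities are summable in $T$. Apply the Borel–Cantelli lemma and let $\varepsilon\to0$ along a sequence. Almost surely, (14), (15) and (17) then hold with $M=T^{o(1)}$.

The upper bounds in (a) and (b) are (14), and the lower bound in (b) is (17). Dividing (17) by the second count in (15) gives the lower bound in (a). Part (d) is the first count in (15).

The upper bound in (c) follows from (b) and Markov's inequality. For the lower bound, (15) shows that the contacts in $U$ with $\|y_{t,I}\|<\eta_T^{a+\varepsilon}$ carry mass at most $T\eta_T^{1+\varepsilon+o(1)}$. This is negligible in (17). Each remaining contact carries at most $\eta_T^{a+o(1)}$, so there are at least $T\eta_T^{1-a+o(1)}$ of them. ∎

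### 7.3 Proof of Theorem 2

The upper bound follows from Lemma 1, since $\Psi$ is Lipschitz on $\mathcal X$. For the lower bound, fix any block. Convexity gives

$$\Psi(x_t)-\Psi(x^*)\ge\gamma\|Ax_t\|_1-\langle u^*,Ax_t\rangle\ge\Delta\|A_Ix_t\|_1\ge c\,\omega_t\|p_t\|.$$

It suffices to show that $\sum_{T\le t\le2T}\mathbb E\|p_t\|\ge cT$.

Take a window of small constant scale $\ell$, and let $h$ be the direction of $W_t$ (any unit vector if $W_t=0$). By (8) and Lemma 1, $\mathbb E\|\psi_\tau\|\le C\omega^2$. By (11) and the inequalities of Doob and Markov, with probability at least $1/5$,

$$\langle h,X\rangle\ge c_0\ell,\qquad\max_\tau\|X_\tau\|\le\Delta/8,\qquad\sum_\tau\|\psi_\tau\|\le c_0\ell/2.$$

If the window has no contact, then $\|W_{t+N}\|\ge c_0\ell/2$. Otherwise $\|W_\tau\|\ge\Delta$ at its last contact, and so $\|W_{t+N}\|\ge\Delta/2$. Thus $\mathbb P(\|W_t\|\ge c)\ge1/5$ for every $t\in[T,2T]$.

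Now take a window with $N=\lceil\Lambda_0/\omega\rceil$, and let $\bar p$ be the average of $\|p_\tau\|$ over $t<\tau\le t+N$. W.h.p. $p_\tau=\operatorname{Im}(e^{-is_\tau S}W_\tau)$ and $\pi_\tau\le C\omega\|p_\tau\|$, so $\Phi\le C\bar p$. By (10), (9) and Lemma 2,

$$c\|W_t\|\le\bar p+\max_\tau\|W_\tau-W_t\|\le C\bar p+o(1).$$

Hence $\mathbb E\bar p\ge c$. Summing over disjoint windows completes the proof. ∎

### 7.4 Proof of Corollary 1

The upper bound is immediate from the definition. For a suitable sign, $\zeta=\pm\Delta\mathbf 1_{j_0}$ lies on $\partial\mathcal C$. For a wall of $j$, the Cauchy–Schwarz inequality gives

$$\langle h(\theta),\zeta\rangle\le\Delta\sum_\sigma\|P_\sigma\mathbf 1_j\|\,\|P_\sigma\mathbf 1_{j_0}\|\le\Delta\le b.$$

The middle inequality is strict unless $j$ and $j_0$ see the same singular values. So $\zeta$ is interior to every $\mathcal C_j$ with $k_j<k_{j_0}$, and $k\ge k_{j_0}$.

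For almost every $A$, each submatrix of at most $m$ rows has full row rank, pairwise non-orthogonal rows, simple singular values, and left singular vectors without zero entries. Under a Gaussian law on $A$, these singular values have a joint density. Finally, (5) holds for almost every vector by the Borel–Cantelli lemma. ∎

### 7.5 Proof of Corollary 2

Here $x^*=0$ and $u^*=A^{-1}q$, so Assumptions A–C hold. There is one block, and both indices see both singular values, $1$ and $\vartheta$. Theorem 1 gives the two limits.

For $a\in\{5/8,3/5\}$ and $n\ge1$, let $O_{a,n}$ be the set of $\vartheta$ for which some $T\ge n$ satisfies

$$\mathbb P\big(\eta_T^{a+1/n}<Y_T<\eta_T^{a-1/n}\big)>1-2^{-n}.$$

On each sample path $Y_T$ is continuous in $\vartheta$, so $O_{a,n}$ is open by Fatou's lemma. It is dense by the two limits. The intersection of all these sets is therefore residual, and on it the Borel–Cantelli lemma gives both limit points. ∎

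### 7.6 Proof of Corollary 3

The matrix $A_IA_I^T$ is tridiagonal of order $n-1$, with entries $-1,2,-1$. For $1\le l\le n-1$, the matrix $S$ has eigenvalue $2\sin(\pi l/2n)$ with eigenvector $(\sin(\pi lj/n))_j$. A position coprime to $n$ sees every singular value. By Corollary 1, it remains to find the rational rank of the numbers $\cos(\pi l/2n)$, $1\le l\le n-1$.

Together with $1$, these numbers span the field $\mathbb Q(\cos(\pi/2n))$, whose degree is $\varphi(4n)/2=\varphi(2n)$. If $n$ is a power of two, the degree is $n$, so the rank is $n-1$. If an odd prime $p$ divides $n$, the identity $1=-\sum_{l=1}^{p-1}\cos(2\pi l/p)$ puts $1$ in their span. The rank is then $\varphi(2n)\le n-1$. ∎

### 7.7 Proof of Proposition 1

By Lemma 1, $e_t\to0$ almost surely. As in Sec. 7.1, eventually the projection in (7) is inactive and $v_t$ is supported on $J$. Summing (7) gives

$$A^T\sum_{t\le T}v_t=\sum_{t\le T}\frac{e_t-e_{t+1}}{\eta_t}-\sum_{t\le T}\big(\hat g_t-\nabla F(x^*)\big)+O(1).$$

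The first sum on the right is $O(1/\eta_T)=o(T)$ by summation by parts. The second is $o(T)$ by (6) and the strong law. Since $A_J$ has full row rank, $\bar u_T\to u^*$. The vector being thresholded therefore tends to $y^*+u^*/\rho$. Its entries have modulus below $\gamma/\rho$ on $J$. Off $J$, they have modulus above $\gamma/\rho$ and the sign of $y^*$. ∎
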